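\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{cor}{Corollary}[section]

\title{Non-convergence of Griddy Gibbs sampling for a smooth target,\\ and sharp perturbation bounds below $L^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Griddy Gibbs sampling replaces each conditional density of a Gibbs sampler by an interpolant on a grid. To justify the method, Dinh, Rundell and Buzzard bounded the $L^p$ distance between two invariant densities by the $L^p$ distance between their transition kernels, for $2\le p\le\infty$. This leaves open what happens for $p<2$, and whether refining the grid always removes the bias.

For every deterministic local interpolation scheme, including the piecewise constant and piecewise linear ones, we construct a $C^\infty$ density on the unit square, positive in the interior, whose Gibbs sampler is uniformly ergodic but whose Griddy Gibbs invariant measures converge to a point mass. Along a subsequence, the Griddy Gibbs kernels converge to the Gibbs kernel in every $L^p$ with $p<2$, so the exponent $2$ is sharp. No such example is real analytic, or quasianalytic, near the closed square. We also find what remains true below $L^2$ for a bounded, almost everywhere positive kernel with invariant density $\pi$. Among perturbations of $L^2$ norm at most a fixed $\theta\in(0,1)$, the linear estimate holds for $1<p<2$, and perturbations of $L^1$ norm at most $\delta$ cause a worst $L^1$ error of $(1+o(1))\|\pi\|_\infty\,\delta\log(1/\delta)/\log\log(1/\delta)$. For $\theta>1$ the worst error does not tend to zero.
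\end{abstract}

\section{Introduction}

Many computations in statistics and the applied sciences call for samples from a density $\pi$ that can be evaluated but not simulated directly. The Gibbs sampler breaks this task into draws from one-dimensional conditional densities. When these draws are also unavailable, the Griddy Gibbs sampler of Ritter and Tanner \cite{RT} evaluates each conditional on a grid and draws from an interpolant. The resulting chain does not in general preserve $\pi$. A Metropolis step restores exactness \cite{T}; without one, the user relies on the bias disappearing as the grid is refined.

Dinh, Rundell and Buzzard \cite{DRB} gave a theoretical basis for this practice. They consider ergodic kernels $P$ and $Q$ with $L^p$ transition densities on a bounded domain, and with invariant densities $\pi$ and $\eta$. Their Theorem 4.3 states that
\begin{equation}\label{drb}
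\|\pi-\eta\|_p\le C\,\|P-Q\|_p,\qquad 2\le p\le\infty,
\end{equation}
once $\|P-Q\|_p$ is small, with $C$ independent of $Q$. Two questions arise. The restriction $p\ge2$ comes from a Hilbert space argument, and one would like to know whether it is needed. Moreover, \eqref{drb} gives convergence of the algorithm only if refining the grid makes $\|P-Q\|_p$ small. This is clear for smooth targets bounded away from zero, but not for targets that vanish somewhere, as the Beta mixture in \cite[Section 6.1]{DRB} does.

Most perturbation bounds for Markov chains measure the error by a supremum, possibly weighted, over starting points; see \cite{Mit,RS}, the survey \cite{RSQ}, and \cite{LLS,LSZ} for recent refinements for Gibbs samplers. The norm in \eqref{drb} averages over starting points instead. Xu \cite[Proposition 17]{X} shows on a two-point space that an averaged error need not control the invariant law, with both kernels and the averaging measure allowed to vary. Roberts, Rosenthal and Schwartz \cite{RRS} show that small round-off errors can make a geometrically ergodic chain on an unbounded space transient. The idea of a small trap that absorbs the invariant measure appears in Keller's work on interval maps \cite{K}. The pairing of a weak norm with a strong one is developed in \cite{K,KL}, and it typically leads to bounds of the form $\delta\log(1/\delta)$, as in \cite{RS}. To our knowledge, neither question above has been settled.

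This paper answers both. The results on Griddy Gibbs sampling apply to any \emph{local scheme} in the sense of Section 2.2. This class uses deterministic grids and contains piecewise polynomial interpolation of any fixed degree, with negative values set to zero.

\begin{enumerate}
\item For every local scheme there is a $C^\infty$ density on $[0,1]^2$, positive on $(0,1]^2$, whose Gibbs kernel $P$ is bounded and uniformly ergodic, while the invariant measures of the Griddy Gibbs kernels $Q_n$ converge to a point mass. Along a subsequence, $\|P-Q_n\|_p\to0$ for all $p<2$. Hence \eqref{drb} fails for every $p<2$, even among the Griddy Gibbs kernels of a single target.

\item Let $P$ be any bounded, almost everywhere positive kernel on the unit cube, and let $Q$ range over all kernels with $\|P-Q\|_2\le\theta$. If $0<\theta<1$, then \eqref{drb} extends to $1<p<2$, and the worst $L^1$ error under $\|P-Q\|_1\le\delta$ is
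\[
(1+o(1))\,\|\pi\|_\infty\,\frac{\delta\log(1/\delta)}{\log\log(1/\delta)}\qquad(\delta\to0).
\]
The leading term depends neither on $\theta$ nor on the mixing rate of $P$. If $\theta>1$, there is no modulus of continuity for any $p<2$.

\item The target in the first result can be taken in any non-quasianalytic Denjoy--Carleman class. If a target is quasianalytic near the closed cube, for example real analytic, then Griddy Gibbs sampling converges at the order of the scheme, whatever the zero set of the target.
\end{enumerate}

The first result hides most of the mass of certain conditionals between the grid points. The second uses Carleman's determinant inequality to bound the time that a chain can spend following the perturbation. The convergence statement in the third uses resolution of singularities.

Section 2 fixes the notation and the class of schemes. Section 3 constructs the counterexample, Section 4 proves the estimates for $p<2$, and Section 5 treats quasianalytic targets.

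\section{Mathematical framework}

\subsection{Transition kernels}

Let $D=[0,1]^d$. All $L^p$ norms refer to Lebesgue measure on $D$ or $D\times D$, and $|A|$ is the measure of a set $A$. A \emph{kernel} is a measurable $P\ge0$ on $D\times D$ with $\int P(x,y)\,dy=1$. A function $K$ on $D\times D$ and its operator are denoted by the same letter:
\[
Kf(y)=\int_D K(x,y)f(x)\,dx .
\]
The symbol $\|K\|_p$ always means the norm of the function. Thus $\|K\|_2$ is the Hilbert--Schmidt norm, and it dominates the operator norm on $L^2$. Jensen's inequality gives
\begin{equation}\label{jensen}
\|Kf\|_p\le\|K\|_p\|f\|_\infty .
\end{equation}
An \emph{invariant density} of $Q$ is a probability density $\eta$ with $Q\eta=\eta$; we write $\eta(A)=\int_A\eta$. Every bounded kernel $Q$ has one, by Schauder's theorem applied in $L^2$ to the densities bounded by $\|Q\|_\infty$.

\subsection{Gibbs and Griddy Gibbs transitions}

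A \emph{slice} of a density $\pi$ is its restriction to a line parallel to a coordinate axis. Let $P_i(x)$ be the value at $x_i$ of the slice through $x$ in direction $i$, normalized to have integral one. The Gibbs kernel is
\begin{equation}\label{gibbs}
P(x,y)=\prod_{i=1}^dP_i(y_1,\dots,y_i,x_{i+1},\dots,x_d),
\end{equation}
and $P\pi=\pi$. A function with integral zero is normalized, by convention, to the uniform density.

A \emph{scheme} consists of positive numbers $h_n\to0$, finite sets of nodes $G_n\subset[0,1]$ that come within $h_n$ of every point of $[0,1]$, and maps $\cI_n$. For $f\ge0$ on $[0,1]$, the function $\cI_nf\ge0$ depends only on $f|_{G_n}$, it does so measurably, and $\cI_n(cf)=c\,\cI_nf$ for $c\ge0$. The Griddy Gibbs kernel $Q_n$ is given by \eqref{gibbs}, with every slice $f$ replaced by $\cI_nf$ before it is normalized.

Let $r\ge1$ be an integer. The scheme is \emph{local of order $r$} if there are constants $\Lambda,\Lambda_n\ge1$ such that, for all $n$ and all $f\ge0$:
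\begin{itemize}
\item[(A1)] $\cI_nf(t)\le\Lambda\max\{f(g):g\in G_n,\ |g-t|\le h_n\}$ for all $t$;
\item[(A2)] $\int_K\cI_nf\ge\Lambda^{-1}|K|\min\{f(g):g\in G_n,\ \mathrm{dist}(g,K)\le h_n\}$ for every interval $K\subset[0,1]$ with $|K|\ge h_n$;
\item[(A3)] $\|\cI_nf-f\|_\infty\le\Lambda h_n^r\|f^{(r)}\|_\infty$ if $f$ is smooth;
\item[(A4)] $\sup\cI_nf\le\Lambda_n\int_0^1\cI_nf$.
\end{itemize}
By (A4), each $Q_n$ is bounded and so has an invariant density.

For the standard examples, partition $[0,1]$ into cells of length at most $h_n/4$. Place in each cell an affine copy of a fixed pattern of $r$ nodes, and let $\cI_nf$ be the positive part of the interpolating polynomial of degree at most $r-1$. Suppose that a cell has length $h$ and largest node value $v$. On that cell the polynomial is $O(v)$ and its derivative is $O(v/h)$, so its positive part has integral at least a constant times $hv$. This gives (A1) and (A4). It also gives (A2), because the cells contained in $K$ cover at least half of $K$. Condition (A3) is the usual interpolation estimate. Piecewise constant and piecewise linear interpolation are obtained with $r=1$ and $r=2$.

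\subsection{Classes of smooth targets}

Let $m=(m_j)_{j\ge0}$ be a positive, logarithmically convex sequence with $m_0=1$. The Denjoy--Carleman class $C_m$ consists of the smooth functions that satisfy, on each compact subset of their domain,
\[
|\partial^\alpha f|\le AB^{|\alpha|}\,|\alpha|!\,m_{|\alpha|}\quad\text{for all }\alpha,
\]
with some constants $A,B$. It is closed under products. A density on $D$ is \emph{of class $C_m$} if it extends to such a function on a neighborhood of $D$.

The class is \emph{quasianalytic} if its members on a connected open set are determined by their Taylor series at one point. By the Denjoy--Carleman theorem \cite[Theorem 1.3.8]{H}, this happens exactly when $\sum_{j\ge1}m_{j-1}/(jm_j)=\infty$. The choice $m_j=1$ gives the real analytic functions. The Gevrey classes $m_j=(j!)^s$, $s>0$, are not quasianalytic.

\section{Non-convergence of the Griddy Gibbs invariant measures}

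Throughout this section we fix a local scheme, a non-quasianalytic class $C_m$ and a number $\epsilon\in(0,1)$. Points of the square are written $(x,y)$.

The plan is to place small rectangles $I_k\times J_k$ near the origin. On a line through one of them, almost all of the conditional mass lies far from the origin, so the exact sampler is likely to leave at once. However, the conditional has a narrow dip at every distant node of the first several grids, and on those grids the interpolant sees little except the rectangle. We make the dips so deep that leaving the rectangle is much less likely than entering it. The rectangles are also very elongated, which makes them inexpensive in every $L^p$ norm with $p<2$.

\subsection{Construction of the target}

For $f$ on $\RR$ put $\|f\|_m=\sup_j\|f^{(j)}\|_\infty/(j!\,m_j)$. Call $f$ a \emph{bump} if $0\le f\le1$ and $\|f\|_m<\infty$.

Given two sets at positive distance, there is a bump equal to $0$ on the first and $1$ on the second. Indeed, by \cite[Theorem 1.3.5]{H}, for any summable sequence $t_0\ge t_1\ge\dots>0$ there is a smooth probability density supported in $[0,\sum t_j]$ whose $j$th derivative is bounded by $2^j/(t_0\cdots t_j)$. Take $t_0=t$ and $t_j=\min\{t,2m_{j-1}/(jm_j)\}$. The resulting density has finite norm $\|\cdot\|_m$, and its support shrinks to a point as $t\to0$. Its convolution with a suitable indicator function is the required bump.

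For each $\lambda>0$ we fix bumps $\phi_\lambda$ and $s_\lambda$ such that
\begin{align*}
&\phi_\lambda=1\text{ on }[3\lambda,6\lambda], &&\phi_\lambda=0\text{ outside }(2\lambda,7\lambda),\\
&s_\lambda=1\text{ on }(-\infty,8\lambda], &&s_\lambda=0\text{ on }[9\lambda,\infty).
\end{align*}
Choose $\gamma\in(0,1/8]$ with $(1-3\gamma)^{-2}\le1+\epsilon$, and set
\[
\lambda_1=\mu_1=\gamma/9,\quad\tau_0=1,\quad W_0=[\gamma,1],\quad a_0=b_0\equiv1,\quad u_0=v_0=1-s_{\lambda_1}.
\]
Choose $N_1$ so that $h_n\le\mu_1$ for $n\ge N_1$. For $k=1,2,\dots$ carry out the following steps.

\begin{enumerate}
\item Choose $n_k\ge N_k$ so large that every component of $W_{k-1}$ has length at least $4h_{n_k}$, and
\begin{equation}\label{resolve}
h_{n_k}^r\max_{l<k}\bigl(\|a_l\|_{C^r}+\|b_l\|_{C^r}\bigr)\le1/k .
\end{equation}

\item Put $\lambda_{k+1}=\mu_k/(9\Lambda_{n_k}^4)$ and $\mu_{k+1}=\lambda_{k+1}^{k+1}$. Choose $N_{k+1}>n_k$ so that $h_n\le\mu_{k+1}$ for $n\ge N_{k+1}$. Define
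\[
I_k=[\lambda_k,8\lambda_k],\qquad J_k=[\mu_k,8\mu_k],\qquad\Gamma_k=\bigcup_{n<N_{k+1}}G_n .
\]

\item The set $\Gamma_k$ is finite. Choose a finite union $W_k\subset[\gamma,1]\setminus\Gamma_k$ of nondegenerate closed intervals such that
\begin{equation}\label{W}
\bigl|[\gamma,1]\setminus W_k\bigr|\le\gamma\tau_{k-1}/\Lambda^2 .
\end{equation}
Let $\alpha_k$ be a bump equal to $0$ on $\Gamma_k\setminus I_k$ and to $1$ on $I_k\cup W_k$. Let $\beta_k$ be a bump equal to $0$ on $\Gamma_k\setminus J_k$ and to $1$ on $J_k\cup W_k$.

\item For $c_k\in(0,\mu_k]$ define
\begin{equation}\label{tau}
\kappa_k=c_k\mu_k/\Lambda^2,\qquad\tau_k=\mu_{k+1}\kappa_k^2\tau_{k-1},
\end{equation}
and
\begin{align*}
u_k&=c_k\bigl(\phi_{\lambda_k}+\tau_k(s_{\lambda_k}-s_{\lambda_{k+1}})\bigr),& a_k&=\tau_k+(1-\tau_k)\alpha_k,\\
v_k&=c_k\bigl(\phi_{\mu_k}+\tau_k(s_{\mu_k}-s_{\mu_{k+1}})\bigr),& b_k&=\tau_k+(1-\tau_k)\beta_k.
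\end{align*}
Fix $c_k$ so small that $\|u_k\|_m\|b_k\|_m+\|v_k\|_m\|a_k\|_m\le2^{-k}$. This is possible because the left side is $O(c_k)$.
\end{enumerate}

The target $\pi$ is the density on $[0,1]^2$ proportional to $UV$, where
\[
U(x,y)=\sum_{k\ge0}u_k(x)b_k(y),\qquad V(x,y)=\sum_{k\ge0}a_k(x)v_k(y).
\]
Since $i!\,m_i\,j!\,m_j\le(i+j)!\,m_{i+j}$, step 4 shows that $U$ and $V$ belong to $C_m$ on $\RR^2$. Hence $\pi$ is of class $C_m$.

The scales satisfy $\mu_k\le\lambda_k$, $9\lambda_{k+1}\le\lambda_k$ and $9\mu_{k+1}\le\mu_k$. For $k\ge1$, the function $u_k$ vanishes outside $(8\lambda_{k+1},9\lambda_k)$ and satisfies
\[
c_k\tau_k(s_{\lambda_k}-s_{\lambda_{k+1}})\le u_k\le2c_k(s_{\lambda_k}-s_{\lambda_{k+1}}).
\]
Therefore $u=\sum_ku_k$ satisfies $0<u\le1$ on $(0,1]$, and at each point at most two terms, with consecutive indices, are nonzero. On $I_k$ the only term is $u_k=c_k(\phi_{\lambda_k}+\tau_k)$, and on $[\gamma,1]$ the only term is $u_0=1$. The same statements hold for $v=\sum_kv_k$, with $\mu_k$ and $J_k$. In particular, $\pi>0$ on $(0,1]^2$.

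For $y>0$, the slice $\pi(\cdot,y)$ is proportional to
\begin{equation}\label{slice}
f_y(x)=U(x,y)\sum_lw_l\,a_l(x),\qquad w_l=v_l(y)/v(y).
\end{equation}
The weights $w_l$ sum to one, so $f_y\le u\le1$ and, by (A1), $\cI_nf_y\le\Lambda$. If the nonzero weights are among $w_l$ and $w_{l+1}$, then $f_y=1$ on $W_l\cap W_{l+1}$. Thus \eqref{W} gives
\begin{equation}\label{mass}
\int_0^1f_y\ge1-3\gamma .
\end{equation}
The slices in the other direction have the same description.

\subsection{Supporting lemmas}

Write $q_1(x\mid y)$ and $q_2(y\mid x)$ for the two Griddy Gibbs conditionals on the grid $G_n$. For $y>0$, the density $q_1(\cdot\mid y)$ is the normalization of $\cI_nf_y$. The first lemma compares the probabilities of leaving and entering a rectangle.

\begin{lem}\label{trap}
Let $N_k\le n<N_{k+1}$.
\begin{itemize}
\item[(a)] If $y\in J_k$, then $q_1(I_k\mid y)\ge1-\tau_k/\kappa_k$.
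\item[(b)] If $y\in W_k$, then $q_1(I_k\mid y)\ge\kappa_k$.
\item[(c)] If $y\ge9\mu_k$, then $q_1(W_k\mid y)\ge\tau_{k-1}/(4\Lambda^2)$.
\end{itemize}
The same three bounds hold, respectively, for $q_2(J_k\mid x)$ with $x\in I_k$, for $q_2(J_k\mid x)$ with $x\in W_k$, and for $q_2(W_k\mid x)$ with $x\ge9\lambda_k$.
\end{lem}

\begin{proof}
We have $h_n\le\mu_k\le\lambda_k$ and $G_n\subset\Gamma_k$. If $y\in J_k$ then $w_k=1$, and if $y\in W_k$ then $w_0=1$. In both cases $b_k(y)=1$, so $f_y=c_k(\phi_{\lambda_k}+\tau_k)$ on $I_k$. Applying (A2) to $[4\lambda_k,5\lambda_k]$ gives
\[
\int_{I_k}\cI_nf_y\ge c_k\lambda_k/\Lambda\ge\Lambda\kappa_k .
\]
Since $\cI_nf_y\le\Lambda$, this proves (b).

Let $y\in J_k$. At nodes outside $I_k$ we have $a_k=\tau_k$. Hence $f_y\le\tau_k$ at every node outside $(2\lambda_k,7\lambda_k)$. By (A1), $\cI_nf_y\le\Lambda\tau_k$ outside $I_k$. Together with the last display, this proves (a).

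If $y\ge9\mu_k$, only indices $l<k$ occur in the sum in \eqref{slice}, so $f_y\ge\tau_{k-1}$ on $[\gamma,1]$. By (A2) on $[1/2,1]$ and by \eqref{W},
\[
\int_{W_k}\cI_nf_y\ge\frac{\tau_{k-1}}{2\Lambda}-\frac{\gamma\tau_{k-1}}{\Lambda}\ge\frac{\tau_{k-1}}{4\Lambda},
\]
which proves (c). The proofs for $q_2$ are the same, with $[4\mu_k,5\mu_k]$ in the first step.
\end{proof}

The second lemma bounds the conditionals on the grids $G_{n_k}$.

\begin{lem}\label{size}
There is a constant $C$ such that the following hold for $n=n_k$ and all large $k$.
\begin{itemize}
\item[(a)] If $y\ge9\mu_k$, then $\|q_1(\cdot\mid y)-P_1(\cdot,y)\|_\infty\le C/k$. If $x\ge9\lambda_k$, then $\|q_2(\cdot\mid x)-P_2(x,\cdot)\|_\infty\le C/k$.
\item[(b)] If $y\ge9\mu_k$ and $x\le9\lambda_k$, then $q_1(x\mid y)\le C\mu_k$.
\item[(c)] If $y\ge9\mu_{k+1}$, then $q_1(\cdot\mid y)\le C/\lambda_k$. If $x\ge9\lambda_{k+1}$, then $q_2(\cdot\mid x)\le C/\mu_k$.
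\end{itemize}
\end{lem}

\begin{proof}
We treat $q_1$; the statements about $q_2$ are proved in the same way.

For $y\ge9\mu_k$, only indices $l<k$ occur in \eqref{slice}, and $U$ is a fixed smooth function. The Leibniz rule, (A3) and \eqref{resolve} give $\|\cI_nf_y-f_y\|_\infty\le C/k$. With \eqref{mass}, this proves (a) and shows that $\int\cI_nf_y\ge1/2$ for large $k$.

On $[0,10\lambda_k]$ we have $u_l=0$ for $l\le k-2$, $u_{k-1}\le\tau_{k-1}\le\mu_k$, and $u_l\le2c_l\le2\mu_k$ for $l\ge k$. So $f_y\le u\le4\mu_k$ there, and (A1) gives (b).

For (c), the case $y\ge9\mu_k$ follows from $\int\cI_nf_y\ge1/2$. Suppose that $9\mu_{k+1}\le y<9\mu_k$, so that only $w_{k-1}$ and $w_k$ can be nonzero. On $G_n$ the function $\alpha_k$ agrees with the indicator of $I_k$. Hence, at every node $g$,
\[
f_y(g)=U(g,y)\bigl(w_{k-1}a_{k-1}(g)+w_k\tau_k\bigr)+w_k(1-\tau_k)\,b_k(y)\,u_k(g)\,\mathbf 1_{I_k}(g).
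\]
Put $\sigma=w_{k-1}+w_k\tau_k>0$ and $\sigma'=w_k(1-\tau_k)b_k(y)c_k$. Then $f_y\le\sigma+2\sigma'$ at all nodes, $f_y\ge\sigma$ at the nodes in $W_{k-1}$, and $f_y\ge\sigma'$ at the nodes in $[3\lambda_k,6\lambda_k]$. We apply (A2) to $[4\lambda_k,5\lambda_k]$ and, as step 1 allows, to the middle half of each component of $W_{k-1}$. This yields
\[
\int_0^1\cI_nf_y\ge\Lambda^{-1}\bigl(\tfrac12|W_{k-1}|\,\sigma+\lambda_k\sigma'\bigr)\ge\Lambda^{-1}\lambda_k(\sigma+\sigma').
\]
By (A1), $\cI_nf_y\le2\Lambda(\sigma+\sigma')$. Therefore $q_1(\cdot\mid y)\le2\Lambda^2/\lambda_k$.
\end{proof}

\subsection{Non-convergence}

\begin{thm}[Collapse to a point mass]\label{collapse}
For every local scheme, every non-quasianalytic class $C_m$ and every $\epsilon\in(0,1)$, there is a density $\pi$ of class $C_m$ on $[0,1]^2$, positive on $(0,1]^2$, with the following properties.
\begin{itemize}
\item[(a)] The Gibbs kernel satisfies $P\le1+\epsilon$. From any starting point, the Gibbs sampler is within total variation distance $\epsilon^j$ of $\pi$ after $j$ steps.
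\item[(b)] For any invariant densities $\eta_n$ of $Q_n$, the measures $\eta_n$ converge weakly to the point mass at $(0,0)$. In particular, $\|\eta_n-\pi\|_1\to2$.
\item[(c)] There is a subsequence $(n_k)$ such that $\|P-Q_{n_k}\|_p\to0$ for every $1\le p<2$.
\end{itemize}
\end{thm}

\begin{proof}
(a) By \eqref{mass} and $f_y\le1$, both conditionals are at most $(1-3\gamma)^{-1}$. Thus $P\le1+\epsilon$. For any two starting points $z$ and $z'$,
\[
\int\bigl(P(z,\cdot)-P(z',\cdot)\bigr)_+\le\int\bigl(1+\epsilon-P(z',\cdot)\bigr)=\epsilon .
\]
So each step contracts total variation distance by the factor $\epsilon$.

(b) Let $N_k\le n<N_{k+1}$, and let $\nu_1,\nu_2$ be the marginals of $\eta_n$. The transition density from $(x_0,y)$ to $(x,y')$ is $q_1(x\mid y)q_2(y'\mid x)$. Invariance therefore gives
\[
\nu_1=\int q_1(\cdot\mid y)\,\nu_2(dy),\qquad\nu_2=\int q_2(\cdot\mid x)\,\nu_1(dx).
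\]
The set $W_k$ is disjoint from $I_k$ and $J_k$. By parts (a) and (b) of Lemma \ref{trap},
\begin{align*}
\nu_1(I_k)&\ge\nu_2(J_k)-\tau_k/\kappa_k+\kappa_k\,\nu_2(W_k),\\
\nu_2(J_k)&\ge\nu_1(I_k)-\tau_k/\kappa_k+\kappa_k\,\nu_1(W_k).
\end{align*}
Adding these gives $\nu_1(W_k)+\nu_2(W_k)\le2\tau_k/\kappa_k^2$. Part (c) of the lemma and \eqref{tau} then give
\[
\nu_1([9\lambda_k,1])+\nu_2([9\mu_k,1])\le\frac{4\Lambda^2}{\tau_{k-1}}\cdot\frac{2\tau_k}{\kappa_k^2}=8\Lambda^2\mu_{k+1}.
\]
As $n\to\infty$ we have $k\to\infty$ and $\lambda_k,\mu_k\to0$, which proves (b).

(c) Let $n=n_k$ with $k$ large. Both kernels depend only on $(y,x,y')\in[0,1]^3$. Where $y\ge9\mu_k$ and $x\ge9\lambda_k$, Lemma \ref{size}(a) gives $|P-Q_n|\le C/k$. The remaining set has measure tending to zero, and $P$ is bounded. It is therefore enough to show that the integral of $|Q_n|^p$ over this set tends to zero. We split the set into three parts.

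The part where $y<9\mu_{k+1}$ or $x<9\lambda_{k+1}$ has measure at most $18\lambda_{k+1}$. By (A4), $|Q_n|^p\le\Lambda_n^4$. So this part contributes at most $2\mu_k$.

Where $y\ge9\mu_k$ and $9\lambda_{k+1}\le x<9\lambda_k$, parts (b) and (c) of Lemma \ref{size} give $Q_n\le C$. This part contributes $O(\lambda_k)$.

Where $9\mu_{k+1}\le y<9\mu_k$ and $x\ge9\lambda_{k+1}$, Lemma \ref{size}(c) gives $Q_n\le C/(\lambda_k\mu_k)$. The integral of $Q_n$ over this part is at most $9\mu_k$. Its contribution is therefore at most
\[
C\mu_k(\lambda_k\mu_k)^{1-p}\le C\lambda_k^{k(2-p)-1},
\]
which tends to zero because $p<2$.
\end{proof}

\begin{rem}\normalfont
In \cite[Section 3]{DRB} the approximate conditionals are assumed to be bounded above and away from zero. For piecewise constant interpolation at cell midpoints, our example meets this assumption on every grid. To see this, fix $n$ and note that $0\notin G_n$. At the nodes, $1\ge U(g,y)\ge\sum_k\tau_ku_k(g)>0$ for all $y$. For all large $l$, the function $a_l$ is constant on $G_n$, and for the other $l$ it takes values in $[\tau_l,1]$. By \eqref{slice}, the ratio of any two node values of $f_y$ is bounded uniformly in $y>0$. The same holds in the other direction.
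\end{rem}

\section{Sensitivity of invariant densities in $L^p$ for $p<2$}

Theorem \ref{collapse} shows that an estimate below $L^2$ needs a further hypothesis. We show here that it is enough for the $L^2$ distance between the kernels to stay below a fixed number less than one, and we determine the resulting modulus of continuity.

In this section $P$ is any kernel with $0<P\le M$ almost everywhere, and $\pi\le M$ is an invariant density of $P$. For $1\le p<2$ and $\theta,\delta>0$ define
\[
\omega_p(\theta,\delta)=\sup\|\eta-\pi\|_p ,
\]
where the supremum is over all kernels $Q$ with $\|P-Q\|_2\le\theta$ and $\|P-Q\|_p\le\delta$, and over all their invariant densities $\eta$. For small $\delta$ we write
\[
\ell(\delta)=\frac{\log(1/\delta)}{\log\log(1/\delta)} .
\]

We first split $\eta$ into a bounded part and a part carried by the excess kernel $(Q-P)_+$. For $p>1$ the second part is controlled by interpolation of operators. For $p=1$ we show that its mass is at most about $\ell(\delta)$ times the mass that enters it in one step.

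\subsection{Supporting lemmas}

The first lemma uses the compactness argument of \cite[Section 4.1]{DRB}. It shows in particular that $\pi$ is unique.

\begin{lem}\label{resolvent}
There is a constant $C_P$ such that $\|f\|_p\le C_P\|f-Pf\|_p$ for all $1\le p\le\infty$ and all real $f\in L^1$ with $\int f=0$.
\end{lem}

\begin{proof}
If $Pf=f$, then $\|Pf\|_1=\|f\|_1$. Since $P>0$ almost everywhere, $f$ then has constant sign. Thus $I-P$ is injective on the functions in $L^2$ with integral zero. The operator $P$ is compact and preserves this subspace, so on it $\|f-Pf\|_2\ge c\|f\|_2$ for some $c>0$.

Now let $f\in L^1$ have integral zero, and put $w=f-Pf$. The function $Pf$ is bounded, has integral zero, and satisfies $(I-P)Pf=Pw$. Hence $\|Pf\|_2\le M\|w\|_1/c$, and so $\|f\|_1\le(1+M/c)\|w\|_1$. Finally, $\|f\|_p\le\|w\|_p+M\|f\|_1$.
\end{proof}

\begin{lem}\label{split}
Let $Q$ be a kernel with $\|P-Q\|_2\le\theta<1$ and $\|P-Q\|_p\le\delta$, where $1\le p<2$. Put $E=(Q-P)_+$. Every invariant density $\eta$ of $Q$ can be written as
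\[
\eta=g+\zeta,\qquad0\le g\le P\eta\le M,\qquad\zeta=\sum_{k\ge1}E^kg .
\]
Moreover, with $C$ depending only on $P$,
\[
\|\eta-\pi\|_p\le C(\delta+\|\zeta\|_p),\qquad\|\eta-\pi\|_1\le C\delta+2\|\zeta\|_1 .
\]
\end{lem}

\begin{proof}
Let $R=\min(P,Q)$, so that $Q=R+E$. Put $g=R\eta$ and $\zeta=E\eta$. The operator $E$ has norm at most $1$ on $L^1$ and at most $\theta$ on $L^2$. Since $L^2$ is dense in $L^1$, it follows that $E^k\eta\to0$ in $L^1$. Iterating $\eta=g+E\eta$ gives the series for $\zeta$.

The function $f=g-(1-\|\zeta\|_1)\pi$ has integral zero, and
\[
\eta-\pi=f+\zeta-\|\zeta\|_1\,\pi,\qquad f-Pf=R\zeta-(P-R)g .
\]
By \eqref{jensen}, $\|(P-R)g\|_p\le M\delta$. Also $\|R\zeta\|_p\le M\|\zeta\|_1$. Lemma \ref{resolvent} now gives the first estimate.

For the second, note that $R+E$ preserves mass and that $\zeta=Eg+E\zeta$. Hence
\[
\|R\zeta\|_1=\|\zeta\|_1-\|E\zeta\|_1=\|Eg\|_1\le M\delta .
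\]
Lemma \ref{resolvent} gives $\|f\|_1\le2MC_P\delta$, and the second estimate follows.
\end{proof}

To sum the series in $L^1$ we use the following classical result; see \cite[Section XI.6]{DS}.

\begin{thm}[Carleman]\label{carleman}
Let $E$ be a Hilbert--Schmidt operator with nonzero eigenvalues $\xi_j$, repeated according to algebraic multiplicity. Then $\sum_j|\xi_j|^2\le\|E\|_2^2$. The function
\[
\Delta(z)=\prod_j(1-z\xi_j)e^{z\xi_j}
\]
is entire, and $\Delta(z)(I-zE)^{-1}$ extends to an entire operator-valued function. The modulus of the first and the operator norm of the second are both at most $\exp\bigl(\tfrac12+\tfrac12|z|^2\|E\|_2^2\bigr)$.
\end{thm}

\begin{lem}\label{lifetime}
Let $\theta\in(0,1)$ and $\epsilon>0$, and let $s>0$ be sufficiently small in terms of $\theta$ and $\epsilon$. If $E\ge0$ satisfies $\int E(x,y)\,dy\le1$, $\|E\|_2\le\theta$ and $\|E\|_1\le s$, then
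\[
\sum_{k\ge1}\|E^k1\|_1\le(1+\epsilon)\,s\,\ell(s).
\]
\end{lem}

\begin{proof}
Put $\psi(x)=\int E(x,y)\,dy$. Since $0\le\psi\le1$, we have $\|\psi\|_2\le\sqrt s$. For $k\ge0$ let
\[
t_k=\|E^{k+1}1\|_1=\langle E^k1,\psi\rangle .
\]
Then $0\le t_k\le s$, because $E$ is a contraction of $L^1$. For $|z|<1/\theta$ define
\[
F(z)=\sum_{k\ge0}t_kz^k=\langle(I-zE)^{-1}1,\psi\rangle .
\]
We must bound $F(1)$.

By Theorem \ref{carleman}, $H=\Delta F$ extends to an entire function with $|H(z)|\le\sqrt s\,e^{(1+|z|^2)/2}$. Let $\Delta_k$ and $H_k$ be the Taylor coefficients of $\Delta$ and $H$. Cauchy's estimate on the circle $|z|=\sqrt k$ gives, for $k\ge1$,
\[
|\Delta_k|\le\gamma_k,\qquad|H_k|\le\sqrt s\,\gamma_k,\qquad\text{where }\gamma_k=\sqrt e\,(e/k)^{k/2}.
\]
Every eigenvalue satisfies $|\xi_j|\le\theta$, so $|\log(1-\xi_j)+\xi_j|\le|\xi_j|^2/(1-\theta)$. Consequently $|\Delta(1)|\ge e^{-1/(1-\theta)}$.

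Take $N=\lceil(1+\epsilon/2)\ell(s)\rceil$. As $s\to0$,
\[
\log(1/\gamma_N)\sim\tfrac12N\log N\sim\tfrac12(1+\epsilon/2)\log(1/s).
\]
For small $s$ we therefore have $\sum_{k\ge N}\gamma_k\le2\gamma_N\le\sqrt s$, and so
\begin{equation}\label{tail}
\Bigl|\Delta(1)F(1)-\sum_{k<N}H_k\Bigr|\le s .
\end{equation}
Let $S_i=\sum_{0\le k<i}t_k$, with $S_i=0$ for $i\le0$. Multiplying the power series gives $\sum_{k<N}H_k=\sum_{j\ge0}\Delta_jS_{N-j}$. Since $0\le S_N-S_{N-j}\le js$,
\[
\Bigl|\sum_{k<N}H_k-\Delta(1)S_N\Bigr|\le s\sum_{j\ge1}j\gamma_j .
\]
The last series converges. We combine this with \eqref{tail} and divide by $|\Delta(1)|$ to obtain
\[
F(1)\le S_N+C_\theta s\le(N+C_\theta)s ,
\]
where $C_\theta$ depends only on $\theta$. For small $s$ this is at most $(1+\epsilon)s\ell(s)$.
\end{proof}

\subsection{Sharp estimates}

\begin{thm}[$L^p$-estimate, $1<p<2$]\label{Lp}
Let $P$ be bounded and positive almost everywhere, let $1<p<2$ and let $0<\theta<1$. There are $c,C>0$ such that $c\delta\le\omega_p(\theta,\delta)\le C\delta$ for all small $\delta$.
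\end{thm}

\begin{proof}
We use the notation of Lemma \ref{split}. By the Riesz--Thorin theorem, the operator $E$ has norm at most $\theta^{2-2/p}<1$ on $L^p$. By \eqref{jensen}, $\|Eg\|_p\le M\delta$. Hence $\|\zeta\|_p\le M\delta/(1-\theta^{2-2/p})$, which gives the upper bound.

For the lower bound, fix a bounded density $\pi'\ne\pi$ and let $Q(x,y)=(1-t)P(x,y)+t\pi'(y)$. This kernel meets both constraints when $t$ is a small fixed multiple of $\delta$. Its invariant density satisfies
\[
\bigl(I-(1-t)P\bigr)(\eta-\pi)=t(\pi'-\pi).
\]
Therefore $\|\eta-\pi\|_p\ge\|\eta-\pi\|_1\ge t\|\pi'-\pi\|_1/2$.
\end{proof}

\begin{thm}[$L^1$-estimate]\label{L1}
Let $P$ be bounded and positive almost everywhere, and let $0<\theta<1$. Then
\[
\lim_{\delta\to0}\frac{\omega_1(\theta,\delta)}{\delta\,\ell(\delta)}=\|\pi\|_\infty .
\]
\end{thm}

\begin{proof}
\emph{Upper bound.} Since $P$ and $Q$ are both kernels, $\|E\|_1=\frac12\|P-Q\|_1\le\delta/2$. Lemma \ref{split} and Lemma \ref{lifetime} with $s=\delta/2$ give, uniformly in $Q$ and $\eta$,
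\begin{equation}\label{boot}
\|\eta-\pi\|_1\le C\delta+(1+o(1))\,\|g\|_\infty\,\delta\,\ell(\delta).
\end{equation}
As $g\le M$, the right side tends to zero. It follows that
\[
g\le P\eta=\pi+P(\eta-\pi)\le\|\pi\|_\infty+M\|\eta-\pi\|_1=\|\pi\|_\infty+o(1).
\]
Substituting this into \eqref{boot} proves the upper bound.

\emph{Lower bound.} We use a rare jump followed by a long return, a familiar source of bias (compare \cite[Example 3.2]{LLS}). The return passes through sets of growing size, which keeps its $L^2$ cost small.

Fix $\epsilon\in(0,1/2)$ and a set $B$ of measure $b\in(0,1/2]$ on which $\pi\ge\|\pi\|_\infty-\epsilon$. For small $\delta$ put
\[
\rho=\log(1/\delta),\qquad N=\lfloor\ell(\delta)\rfloor-1,\qquad t=\frac{(1-\epsilon)\delta}{2b}.
\]
Choose disjoint sets $A_1,\dots,A_N\subset D\setminus B$ with $|A_j|=\delta^2\rho^j$. There is room for them: since $\rho^{\ell(\delta)}=1/\delta$, their union $A$ has measure at most $2\delta/\rho$. Define
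\[
Q(x,\cdot)=\begin{cases}
(1-t)P(x,\cdot)+t\,\mathbf 1_{A_1}/|A_1|,&x\in B,\\
\mathbf 1_{A_{j+1}}/|A_{j+1}|,&x\in A_j,\ j<N,\\
P(x,\cdot),&\text{otherwise.}
\end{cases}
\]
For small $\delta$ we have $\|P-Q\|_1\le2tb+2|A|\le\delta$, and
\[
\|P-Q\|_2^2\le\frac{t^2b}{|A_1|}+\frac N\rho+M(t^2b+|A|)\le\frac1{4b\rho}+\frac1{\log\rho}+o(1)\le\theta^2 .
\]
The kernel $Q$ is bounded, so it has an invariant density $\eta$. By the upper bound, $\|\eta-\pi\|_1\to0$. Hence $\eta(B)\ge b(\|\pi\|_\infty-2\epsilon)$ for small $\delta$. Invariance gives $\eta(A_1)\ge t\,\eta(B)$ and $\eta(A_{j+1})\ge\eta(A_j)$. Therefore
\[
\|\eta-\pi\|_1\ge2\bigl(\eta(A)-\pi(A)\bigr)\ge(1-\epsilon)(\|\pi\|_\infty-2\epsilon)N\delta-4M\delta/\rho .
\]
We divide by $\delta\ell(\delta)$, let $\delta\to0$, and then let $\epsilon\to0$.
\end{proof}

The number $1$ in the hypothesis $\theta<1$ cannot be increased for any $P$.

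\begin{thm}[Critical radius]\label{radius}
Let $P$ be bounded and positive almost everywhere, and let $1\le p<2$. If $\theta>1$, then $\omega_p(\theta,\delta)\ge2$ for every $\delta>0$. For $P\equiv1$ this also holds when $\theta=1$.
\end{thm}

\begin{proof}
Let $A$ have measure $a>0$. Put $Q(x,\cdot)=\mathbf 1_A/a$ for $x\in A$, and $Q(x,\cdot)=P(x,\cdot)$ otherwise. Then $\eta=\mathbf 1_A/a$ is invariant, and
\[
\|P-Q\|_2^2\le1+Ma,\qquad\|P-Q\|_p^p\le a^{2-p}+Ma,\qquad\|\eta-\pi\|_1\ge2(1-Ma).
\]
If $P\equiv1$, then $\|P-Q\|_2^2=1-a$. Letting $a\to0$ proves both statements.
\end{proof}

\section{Convergence for quasianalytic targets}

The construction of Section 3 uses slices that oscillate faster and faster as their mass tends to zero. We now show that a quasianalytic target cannot behave in this way, so that the regularity in Theorem \ref{collapse} is the best possible among Denjoy--Carleman classes. We need the following form of resolution of singularities, due to Bierstone and Milman.

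\begin{thm}[{\cite[Section 4 and Theorem 5.9]{BM}}]\label{resolution}
Let $C_m$ be quasianalytic. Let $\Phi\not\equiv0$ be of class $C_m$ on a connected open set that contains a compact set $K$. There is a smooth proper map $\sigma$ from a manifold onto a neighborhood of $K$ with the following property. Near each point of the manifold, in suitable coordinates $z$ centered at that point, $\Phi(\sigma(z))$ is a monomial in $z$ times a smooth function without zeros.
\end{thm}

The next lemma is a Bernstein inequality that is uniform over the slices. For analytic families, inequalities of this type are well known \cite{FY,RY}. The proof below also covers the quasianalytic case.

\begin{lem}\label{bernstein}
Let $\pi$ be a density on $[0,1]^d$, $d\ge2$, of a quasianalytic class $C_m$. For every $j\ge0$ there is a constant $C$ such that every slice $f$ of $\pi$ satisfies
\[
\|f^{(j)}\|_\infty\le C\int_0^1f .
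\]
\end{lem}

\begin{proof}
It is enough to treat the slices $\pi(\cdot,y)$ with $y\in K=[0,1]^{d-1}$. The function $\Phi(y)=\int_0^1\pi(t,y)^2\,dt$ is of class $C_m$ on an open cube containing $K$, and $\Phi\not\equiv0$. Let $\sigma$ be given by Theorem \ref{resolution}, and work in a coordinate box centered at a point of $\sigma^{-1}(K)$. Since $\Phi\ge0$, the exponents of the monomial are even. Thus $F(t,z)=\pi(t,\sigma(z))$ satisfies
\[
\int_0^1F(t,z)^2\,dt=z^{2\alpha}w(z)
\]
for a multi-index $\alpha$ and a smooth $w>0$.

If $\alpha_i>0$, then $F(t,z)=0$ for all $t\in[0,1]$ when $z_i=0$. So $F/z_i$ extends smoothly, and it satisfies the same identity with $\alpha_i$ lowered by one. Repeating this, we obtain $F=z^\alpha F_0$, where $F_0$ is smooth and $\int_0^1F_0(t,z)^2\,dt=w(z)>0$. By continuity, for $z$ near $0$,
\[
\sup_{t\in[0,1]}|\partial_t^jF_0(t,z)|\le C\int_0^1|F_0(t,z)|\,dt .
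\]
Multiplying by $|z^\alpha|$ gives the same inequality for $F$. Finitely many such neighborhoods cover the compact set $\sigma^{-1}(K)$, and $\sigma$ maps this set onto $K$.
\end{proof}

\begin{thm}[$L^\infty$-convergence]\label{positive}
Let $\pi$ be a density on $[0,1]^d$, $d\ge2$, of a quasianalytic class $C_m$, and let the scheme be local of order $r$. There is a constant $C$, depending on $\pi$ and the scheme, such that for all large $n$ and every invariant density $\eta_n$ of $Q_n$,
\[
\|P-Q_n\|_\infty\le Ch_n^r\qquad\text{and}\qquad\|\eta_n-\pi\|_\infty\le Ch_n^r .
\]
\end{thm}

\begin{proof}
By Lemma \ref{bernstein} and (A3), every slice $f$ satisfies $\|f\|_\infty\le C\int f$ and $\|\cI_nf-f\|_\infty\le Ch_n^r\int f$. So the exact conditionals are uniformly bounded, and for large $n$ the approximate ones differ from them by $O(h_n^r)$. On a slice that vanishes identically, both are uniform. By \eqref{gibbs}, $P$ is bounded and the first estimate holds.

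By quasianalyticity, $\pi$ vanishes to finite order at each of its zeros. Its zero set is therefore covered by the countably many hypersurfaces $\{\partial^\alpha\pi=0,\ \nabla\partial^\alpha\pi\ne0\}$, and has measure zero. Hence $P>0$ almost everywhere. Since $(I-P)(\eta_n-\pi)=(Q_n-P)\eta_n$, Lemma \ref{resolvent} gives
\[
\|\eta_n-\pi\|_\infty\le C_P\|P-Q_n\|_\infty .\qedhere
\]
\end{proof}

Theorems \ref{collapse} and \ref{positive} together give the following.

\begin{cor}
Fix a local scheme and a class $C_m$. The Griddy Gibbs invariant measures converge weakly to the target, for every $d\ge2$ and every density of class $C_m$ on $[0,1]^d$, if and only if $C_m$ is quasianalytic.
\end{cor}

\section{Conclusion}

The range $2\le p\le\infty$ in the estimate of Dinh, Rundell and Buzzard cannot be enlarged without a further hypothesis, even for Griddy Gibbs kernels of one smooth target. The example does not conflict with their theorem, because its kernels do not converge in $L^2$. It shows that convergence of the kernels in $L^2$ has to be checked, and does not follow from smoothness of the target and fast mixing of the exact sampler. Quasianalyticity near the closed cube does imply it.

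For a bounded, almost everywhere positive kernel, an $L^2$ distance of at most $\theta<1$ restores the linear estimate for $1<p<2$. At $p=1$ it leaves an unavoidable factor of order $\log(1/\delta)/\log\log(1/\delta)$.

Some restrictions should be kept in mind. The target of Section 3 is built for a given sequence of grids, and we make no claim about randomly shifted grids, global interpolation, or a floor of prescribed height added to the conditionals. The extremal perturbations of Section 4 are general kernels, and need not arise from a grid.

\end{document}
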